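# Short Proofs of the Spectral Generalization Theorems for Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper *A Spectral Approach to Generalization and Optimization in Neural Networks* explains generalization in 2-layer sine networks through a Rademacher complexity bound for bandlimited functions. We prove this bound, with its original constants, from Jensen's inequality, the ratio of the volumes of two balls, and a count of pairings. The proof needs no net, approximation error or chaining, and it removes the sample size from the logarithm. We also derive the paper's companion theorem on local minima from one orthogonal projection, lowering its constant from $2$ to $\sqrt2$. Each original statement omits a restriction that its proof uses, and we show that neither holds without any restriction.

## 1 Introduction

A neural network that can memorize random labels may still predict true labels well. The paper (Anonymous, n.d.), cited below as [S], traces this difference to the Fourier spectrum of the labeling function. Its explanation rests on two theorems.

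The first, [S, Theorem 2], underlies all of that paper's new generalization bounds. It concerns functions on $\mathbb R^k$ with bandwidth at most $B$ and Fourier $\ell_1$-norm at most $V$. On $n$ points of norm at most $C$, it bounds their Rademacher complexity by

$$V\sqrt{\frac{4k\log(64\,nBC)}{n}}. \tag{1}$$

The second, [S, Theorem 4], concerns local minima of a sine network with well-separated frequencies. It says that they inherit bounds on both spectral quantities from the data distribution. Since the main conclusion of [S] needs both theorems, we prove both.

Our main contribution is the proof of (1). The difficulty is to control a random exponential sum at all frequencies in a ball. Earlier arguments estimate how much the sum changes between nearby frequencies. We observe instead that it is *exactly* the local average of a second sum with slightly larger coefficients. Every local average is controlled by one integral over a larger ball, and the expectation of that integral can be bounded one frequency at a time.

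For the second theorem, we cut the labeling function into disjoint frequency bands, one for each hidden unit. At a local minimum, each unit is an orthogonal projection of its own piece, and both conclusions follow from this fact. No result of [S] is used in our proofs.

## 2 Related work

We know of three approaches to bounds of type (1).

1) *Nets.* The proof in [S] covers the frequency ball, rounds frequencies to the cover, and bounds the rounding error. It then quotes a complexity bound for $\ell_1$-constrained linear classes and tunes the mesh. Rahimi & Recht (2007) use a similar argument for random Fourier features.

2) *Chaining.* Sriperumbudur & Szabó (2015) remove the factor $\sqrt{\log n}$ for random Fourier features through Dudley's entropy integral. The improved rate in our Theorem 1 is therefore not new in itself. The same tool is used in recent bounds for sine networks (Huang & Li, 2025) and log-Barron spaces (Song et al., 2026).

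3) *Neighborhoods of the maximum.* Salem & Zygmund (1954) use a derivative bound to show that a trigonometric polynomial stays large near its maximum, and then integrate; see also Kahane (1985). Cohen & Cuny (2006) extend this to arbitrary real frequencies in several dimensions, with a neighborhood that shrinks as $n$ grows.

Each approach needs a volume estimate and a bound for a fixed sum of random signs. Each also needs an estimate on increments and an argument that converts it into a uniform bound. Our proof keeps the first two ingredients and replaces the others by an identity and Jensen's inequality.

The closest idea comes from the PAC-Bayesian smoothing method of Catoni and coauthors. In particular, Zhivotovskiy (2021, proof of Proposition 2) compares the uniform measures on a small ball and a larger ball, as we do. He treats bilinear forms, which already equal their local averages. Exponential sums lack this property, and we supply a substitute by dividing their coefficients by a characteristic function. That division is the usual device of deconvolution (Stefanski & Carroll, 1990), and our pairing count is the classical proof of Khintchine's inequality for even moments. We have not seen this combination used for (1).

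Our proof for local minima is a more modest simplification. The orthogonality of separated frequencies and the disjointness of their bands both come from [S]. We dispense with its explicit gradient formula and convolution estimates.

## 3 Preliminaries

### 3.1 Rademacher complexity

For points $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^k$ and independent uniform signs $\sigma_1,\dots,\sigma_n$, write

$$\mathcal R_n^{\rm emp}(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1n\sum_{j=1}^n\sigma_jf(\mathbf x_j).$$

This quantity controls the gap between training and population risk for bounded Lipschitz losses (Bartlett & Mendelson, 2002). All logarithms are natural.

### 3.2 Fourier transform and bandwidth

Put $e_\xi(\mathbf x)=\exp(2\pi i\,\xi^T\mathbf x)$. A function has finite *Fourier $\ell_1$-norm* if

$$f(\mathbf x)=\int e_\xi(\mathbf x)\,d\widehat f(\xi)$$

for a finite complex measure $\widehat f$. The norm $\|\widehat f\|_1=|\widehat f|(\mathbb R^k)$ is the total variation of that measure, so $\sup|f|\le\|\widehat f\|_1$. This convention covers both integrable transforms and the point masses of sinusoids. The *bandwidth* $\mathcal B(f)$ is the radius of the smallest closed ball about the origin that supports $\widehat f$.

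Suppose $\mathbf X$ has a density $P_{\mathbf X}$ of finite bandwidth $\beta$. Its characteristic function is continuous, so

$$\mathbb E\,e_\xi(\mathbf X)=0\qquad\text{whenever }\|\xi\|_2\ge\beta. \tag{2}$$

Orthogonality and the norm $\|\cdot\|_P$ refer to $L^2(P_{\mathbf X})$.

## 4 The Fourier-based Generalization Bound

**Theorem 1.** *Let $B,C>0$, let $\|\mathbf x_j\|_2\le C$ for all $j$, and let*

$$\mathcal F=\{f:\mathbb R^k\to\mathbb R\ :\ \mathcal B(f)\le B,\ \|\widehat f\|_1\le V\}.$$

*Then*

$$\mathcal R_n^{\rm emp}(\mathcal F)\le V\sqrt{\frac{4\lceil k\log(1+12BC)\rceil}{n}} \tag{3}$$

*and*

$$\mathcal R_n^{\rm emp}(\mathcal F)\le V\sqrt{\frac{4\max\{1,\ k\log(64\,nBC)\}}{n}}. \tag{4}$$

*Proof.* See Section 7.1. □

**Remark 1.** With $C=\max_j\|\mathbf x_j\|_2$, inequality (4) is [S, Theorem 2], except for the maximum with $1$. Some such correction is necessary. When $64\,nBC=1$ the expression (1) is zero, although the two constant functions $\pm V$ already have positive complexity for $V>0$. The proof in [S] requires its mesh $1/(2\pi nC)$ to be smaller than $B$. Throughout that range, the right side of (4) is exactly (1).

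## 5 Application of Theorem 1 to 2-layer Neural Networks

Theorem 1 gives the network bound [S, Corollary 2] with explicit constants and no $\log n$.

**Corollary 1.** *Suppose $\mathcal B(\phi)\le B$ and $\|\widehat\phi\|_1\le V$. Let $\mathcal F_\phi$ consist of the networks $\sum_{l=1}^d a_l\phi(\mathbf w_l^T\mathbf x+b_l)$ with $\|\mathbf a\|_1\le A$ and all $\|\mathbf w_l\|_2\le W$, where $W>0$. For samples as in Theorem 1,*

$$\mathcal R_n^{\rm emp}(\mathcal F_\phi)\le 2AV\sqrt{\frac{\lceil k\log(1+12BWC)\rceil}{n}}.$$

*Proof.* We have $\phi(\mathbf w^T\mathbf x+b)=\int e^{2\pi i\tau b}\,e_{\tau\mathbf w}(\mathbf x)\,d\widehat\phi(\tau)$. Each network therefore has bandwidth at most $BW$ and Fourier $\ell_1$-norm at most $AV$. Apply (3). □

## 6 Fourier Analysis of Local Minima with Sine Activation

### 6.1 Population risk

Let $\beta=\mathcal B(P_{\mathbf X})<\infty$, and let $Y\in L^2(P_{\mathbf X})$ be a real labeling function. The hidden units, the network and its population risk are

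$$s_j(\mathbf x)=\sin(2\pi\mathbf w_j^T\mathbf x+b_j),\qquad f=\sum_{j=1}^d a_js_j,\qquad L(\mathbf a,\mathbf W,\mathbf b)=\|Y-f\|_P^2.$$

The *isolated components condition* of [S] requires $\|\mathbf w_j\pm\mathbf w_l\|_2>2\beta$ for both signs and all $j\ne l$.

**Theorem 2.** *At a local minimum of $L$ with isolated components,*

- $\mathcal B(f)\le\mathcal B(Y)+\mathcal B(P_{\mathbf X})$,
- $\sum_j|a_j|\,\|s_j\|_P\le\|\widehat Y\|_1$.

*If also $\|\mathbf w_j\|_2\ge\beta/2$ for every $j$, then $\|\widehat f\|_1\le\sqrt2\,\|\widehat Y\|_1$.*

*Proof.* See Section 7.2. □

### 6.2 The condition on low frequencies

The conclusions of [S, Theorem 4] are the same bandwidth bound and $\|\widehat f\|_1\le2\|\widehat Y\|_1$. The condition $\|\mathbf w_j\|_2\ge\beta/2$ is missing from that statement, but its proof invokes it explicitly, just after equation (34) of [S]. Without the condition, the norm bound fails for every constant. A single unit, for which isolation holds vacuously, is enough to show this.

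**Proposition 1.** *Let $k=d=1$, and let $P_X$ be the bandlimited density proportional to $(\sin x/x)^8$. There is a constant $M$ with the following property. For every sufficiently small $t>0$, some labeling function $Y_t$ with $\mathcal B(Y_t)\le M$ and $\|\widehat{Y_t}\|_1\le M$ makes $f_t(x)=\sin(tx)/t$ a strict local minimum of $L$. This minimum has $\|\widehat{f_t}\|_1=1/t$.*

*Proof.* See Section 7.3. Neither theorem depends on this proposition. □

## References

[S] Anonymous. A spectral approach to generalization and optimization in neural networks. Manuscript under double-blind review, n.d.

Peter L. Bartlett and Shahar Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

Guy Cohen and Christophe Cuny. On random almost periodic trigonometric polynomials and applications to ergodic theory. *Annals of Probability*, 34(1):39–79, 2006.

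Tianlong Huang and Zhiyuan Li. Provable benefits of sinusoidal activation for modular addition. *arXiv:2511.23443*, 2025.

Jean-Pierre Kahane. *Some Random Series of Functions*. Second edition, Cambridge University Press, 1985.

Ali Rahimi and Benjamin Recht. Random features for large-scale kernel machines. In *Advances in Neural Information Processing Systems*, 2007.

Raphaël Salem and Antoni Zygmund. Some properties of trigonometric series whose terms have random signs. *Acta Mathematica*, 91:245–301, 1954.

Changhoon Song, Seungchan Ko, and Youngjoon Hong. Sobolev approximation of deep ReLU networks in log-Barron space. *arXiv:2601.01295*, 2026.

Bharath K. Sriperumbudur and Zoltán Szabó. Optimal rates for random Fourier features. *arXiv:1506.02155*, 2015.

Leonard A. Stefanski and Raymond J. Carroll. Deconvoluting kernel density estimators. *Statistics*, 21(2):169–184, 1990.

Nikita Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. *arXiv:2108.08198*, 2021.

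## 7 Appendix

### 7.1 Proof of Theorem 1

Set $r=1/(12C)$ and $p=\lceil k\log(1+12BC)\rceil$. Let $U$ and $Z$ be uniform on the balls of radii $r$ and $B+r$ about the origin. Since $U$ is symmetric and $|2\pi U^T\mathbf x_j|\le\pi/6$,

$$m_j:=\mathbb E\,e_U(\mathbf x_j)=\mathbb E\cos(2\pi U^T\mathbf x_j)\ge\frac{\sqrt3}{2}.$$

Define

$$T(\xi)=\sum_{j=1}^n\frac{\sigma_j}{m_j}\,e_\xi(\mathbf x_j),\qquad\text{so that}\qquad \mathbb E_U\,T(\xi+U)=\sum_{j=1}^n\sigma_je_\xi(\mathbf x_j). \tag{5}$$

For every choice of signs and every $f\in\mathcal F$,

$$\Big|\sum_{j=1}^n\sigma_jf(\mathbf x_j)\Big|^{2p}\ \overset{(a)}{\le}\ V^{2p}\sup_{\|\xi\|_2\le B}\mathbb E_U|T(\xi+U)|^{2p}\ \overset{(b)}{\le}\ V^{2p}\,3^p\,\mathbb E_Z|T(Z)|^{2p}. \tag{6}$$

For (a), integrate (5) against $\widehat f$ and use Jensen's inequality. For (b), the ball of radius $r$ about $\xi$ lies inside the ball on which $Z$ is uniform, and the ratio of their volumes is $(1+12BC)^k\le3^p$.

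Now fix $\xi$ and expand $|T(\xi)|^{2p}=T(\xi)^p\,\overline{T(\xi)}^{\,p}$. Each term is a product $\sigma_{j_1}\cdots\sigma_{j_{2p}}$ times a coefficient of modulus at most $(4/3)^p$. Its mean is zero unless the $2p$ positions can be split into pairs with equal indices. There are $1\cdot3\cdots(2p-1)\le p^p$ pairings, by the AM–GM inequality, and each accounts for $n^p$ index sequences. Hence

$$\mathbb E_\sigma|T(\xi)|^{2p}\le(4pn/3)^p.$$

Take the supremum over $f$ in (6), then the expectation over the signs. Jensen's inequality gives

$$\big(n\,\mathcal R_n^{\rm emp}(\mathcal F)\big)^{2p}\le V^{2p}(4pn)^p,$$

which is (3).

It remains to check the constants in (4). If $nBC\ge1/11$, which includes the whole range treated by the proof in [S], then

$$p\le k\log\big(e(1+12BC)\big)\le k\log(23e\,nBC)\le k\log(64\,nBC).$$

If $nBC<1/11$, then $|f(\mathbf x_j)-f(0)|\le2\pi BCV\le V/n$ for all $f\in\mathcal F$, and so

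$$\mathcal R_n^{\rm emp}(\mathcal F)\le\frac Vn\,\mathbb E\Big|\sum_j\sigma_j\Big|+\frac Vn\le\frac{2V}{\sqrt n}.\qquad\square$$

### 7.2 Proof of Theorem 2

Let $\Omega_j$ be the union of the open balls of radius $\beta$ about $\mathbf w_j$ and $-\mathbf w_j$. Isolation makes these sets pairwise disjoint. By (2), $s_j$ is orthogonal to $e_\xi$ for every $\xi\notin\Omega_j$, and in particular to every other unit.

Suppose $\|\widehat Y\|_1<\infty$, and let $Y_j=\int_{\Omega_j}e_\xi\,d\widehat Y(\xi)$. Fubini's theorem gives $s_j\perp Y-Y_j$, and minimality in $a_j$ gives $s_j\perp Y-f$. Thus $s_j\perp Y_j-a_js_j$, which says that $a_js_j$ is the orthogonal projection of $Y_j$ onto the span of $s_j$. Therefore

$$|a_j|\,\|s_j\|_P\le\|Y_j\|_P\le\sup|Y_j|\le|\widehat Y|(\Omega_j). \tag{7}$$

Summing over the disjoint sets $\Omega_j$ proves the second bullet.

Whenever $\|\mathbf w_j\|_2\ge\beta/2$, equation (2) and the identity $2\sin^2\theta=1-\cos2\theta$ give $\|s_j\|_P^2=1/2$. If this holds for every $j$, then $\|\widehat f\|_1\le\|\mathbf a\|_1\le\sqrt2\,\|\widehat Y\|_1$.

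For a unit with $\|\mathbf w_j\|_2>\mathcal B(Y)+\beta$, the right side of (7) is zero, so $a_j=0$. This proves the first bullet.

If $\|\widehat Y\|_1=\infty$, only the first bullet has content, with $\widehat Y$ a compactly supported distribution. The integrable function $YP_{\mathbf X}$ then has bandwidth at most $\mathcal B(Y)+\beta$, by the convolution theorem. Any unit of higher frequency has $a_j/2=\mathbb E[Y(\mathbf X)s_j(\mathbf X)]=0$. □

### 7.3 Proof of Proposition 1

The density is even and positive almost everywhere, and $\mathbb EX^6<\infty$. Let

$$G(z)=\frac{\sin\sqrt z}{\sqrt z}=1-\frac z6+\frac{z^2}{120}-\cdots.$$

The functions $G,G',G''$ are bounded on $[0,\infty)$ and nonzero at $0$. For $t\ge0$ and $m=0,1,2$, put $v_{m,t}(x)=x^{2m+1}G^{(m)}(t^2x^2)$. Then $v_{0,t}=f_t$ for $t>0$. Differentiating the first identity below twice in $t$ gives the other two:

$$\sin tx=t\,v_{0,t},\qquad x\cos tx=v_{0,t}+2t^2v_{1,t},\qquad -x^2\sin tx=6t\,v_{1,t}+4t^3v_{2,t}. \tag{8}$$

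The vectors $\big(\mathbb E[v_{m,0}(X)\sin uX]\big)_{m=0}^2$, for $u\in\mathbb R$, span $\mathbb R^3$. Otherwise there would be a nonzero odd polynomial $q$ of degree at most $5$ for which the odd integrable function $qP_X$ has zero Fourier transform, which is impossible. Fix $u_1,u_2,u_3$ whose vectors form a basis, and consider the linear system

$$\sum_{l=1}^3c_l\,\mathbb E[v_{m,t}(X)\sin u_lX]=\mathbb E[v_{m,t}(X)\,v_{0,t}(X)],\qquad m=0,1,2. \tag{9}$$

Its matrix and right side are continuous in $t$ by dominated convergence, and the matrix is invertible at $t=0$. It therefore has a solution $c(t)$ that stays bounded for small $t$. Set $Y_t(x)=\sum_lc_l(t)\sin u_lx$. The bandwidth and Fourier $\ell_1$-norm of $Y_t$ are bounded independently of $t$.

By (8) and (9), the residual $f_t-Y_t$ is orthogonal to $\sin tx$, $x\cos tx$ and $x^2\sin tx$. Being odd, it is also orthogonal to $\cos tx$ and $x\sin tx$. These five functions span all first and second parameter derivatives of $a\sin(2\pi wx+b)$ at $(a,w,b)=(1/t,\ t/(2\pi),\ 0)$.

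The risk is twice continuously differentiable because $Y_t$ is bounded and $\mathbb EX^2<\infty$. At this point its gradient therefore vanishes, and its Hessian is twice the Gram matrix of the first derivatives

$$\sin tx,\qquad \frac{2\pi}{t}\,x\cos tx,\qquad \frac1t\cos tx.$$

These are linearly independent in $L^2(P_X)$. The Hessian is thus positive definite, and the point is a strict local minimum. □
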